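\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\hATT}{\widehat{\mathrm{ATT}}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{How Long Must the Pre-Treatment History Be?\\ Minimax Causal Inference in Nonparametric Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to logarithmic factors, the minimax rate for the average treatment effect on the treated (ATT) in a nonparametric factor model with $N$ independent units and $T_0\ge\log^2N$ pre-treatment periods. We assume latent unconfoundedness, overlap and sub-Gaussian errors. Mean pre-treatment trajectories satisfy a $d$-dimensional small-ball condition, and the counterfactual mean and the propensity score are H\"older functions of the trajectory with exponents $a,b\in(0,1]$. No particular moment or pseudo-distance is assumed to be informative. The rate is
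\[
N^{-1/2}+\big\{T_0^{-1/2}+(NT_0)^{-1/(d+4)}+N^{-1/d}\big\}^{a+b}.
\]
The term involving $NT_0$ is the cost of learning how similar units differ. The rate is attained, without knowledge of $d$, $a$ or $b$, by solving a corrected $K$-means problem and comparing treated and untreated means within groups. When the second summand is smaller than $N^{-1/2}$ by a sufficient logarithmic factor, this estimator is asymptotically normal with the efficient variance for observed confounders. For $a=b=1$ and $d\le3$, the critical history length is $N^{\max\{1/2,\,d/4\}}$, and it is unchanged if trajectories are bi-Lipschitz in the latent factor.

\bigskip
\noindent\textbf{Keywords:} treatment effects, nonlinear factor models, minimax rates, grouped fixed effects
\end{abstract}

\section{Introduction}

Units that select into a treatment usually differ from those that do not in ways the researcher cannot see. A long record of pre-treatment outcomes offers a remedy, since units with similar underlying trajectories are natural comparisons for one another. Recent work formalizes this idea through the model
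\begin{equation}\label{eq:model}
Y_{i,s}(0)=\mu^{(0)}(\alpha_i,\lambda_s)+u_{i,s},
\end{equation}
in which the unit effects $\alpha_i$, the time effects $\lambda_s$ and the function $\mu^{(0)}$ are all unknown. Let
\[
f(\alpha)=T_0^{-1/2}\big(\mu^{(0)}(\alpha,\lambda_1),\dots,\mu^{(0)}(\alpha,\lambda_{T_0})\big)',\qquad
\delta(\alpha,\alpha')=\|f(\alpha)-f(\alpha')\|,
\]
so that $\delta$ is the root-mean-square distance between mean pre-treatment trajectories.

\citet{DHZ}, henceforth DHZ, show that Lipschitz continuity is enough smoothness for efficient inference on the ATT when $\alpha_i$ is scalar and $T_0$ grows faster than $\sqrt N\log N$. They find similar units with the pseudo-distance of \citet{ZLZ}. Their Assumption 4(vi) contains two informativeness conditions, which for fixed time effects read
\begin{align}
\delta(\alpha,\alpha')&\ge c\,\|\alpha-\alpha'\|,\tag{I}\label{eq:I}\\
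\sup_{\alpha''}\big|\langle f(\alpha''),f(\alpha)-f(\alpha')\rangle\big|&\ge c\,\delta(\alpha,\alpha').\tag{P}\label{eq:P}
\end{align}
Condition \eqref{eq:I} is an identification condition. Condition \eqref{eq:P} is what makes the pseudo-distance accurate: without it, the left side is only guaranteed to be at least $\delta^2/2$. It is a restriction on functional form, because it implies that a bounded number of linear summaries of the trajectory capture every difference between units (Remark~\ref{rem:P}).

This leaves open what a panel can reveal about treatment effects when nothing is assumed about \emph{how} trajectories differ, and how many periods are then required. We answer both questions. Apart from standard conditions on sampling, errors and selection, we assume two things. The distribution of trajectories is at most $d$-dimensional, in a small-ball sense. The counterfactual mean and the propensity score are H\"older continuous in $\delta$, with exponents $a,b\in(0,1]$. For $T_0\ge\log^2N$, we prove that the minimax rate for the ATT is, up to logarithmic factors,
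\begin{equation}\label{eq:rate}
N^{-1/2}+\rho^{a+b},\qquad
\rho:=T_0^{-1/2}+(NT_0)^{-1/(d+4)}+N^{-1/d}.
\end{equation}

One can read $\rho$ as the finest distance at which the panel can match units. Its first term is the noise in a single history, and its last term is the spacing between units. The middle term arises because two types at distance $r$ differ along an unknown direction in $\mathbb R^{T_0}$. That direction must be learned from the roughly $Nr^d$ units nearby. The signal $r^2$ then competes with noise of order $(Nr^dT_0)^{-1/2}$, and the two balance at $r=(NT_0)^{-1/(d+4)}$. An average effect might have been estimable without resolving individual types. Our lower bound shows that in the worst case it is not, because below this scale a population of many types cannot be told from pure noise.

The middle term changes the data requirements. If $d<2(a+b)$ and $T_0=N^\tau$, efficient inference is possible for $\tau>\tau^*$, and uniform $\sqrt N$-consistency is impossible for $\tau<\tau^*$, where
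\begin{equation}\label{eq:tau}
\tau^*=\max\Big\{\frac1{a+b},\ \frac{d+4}{2(a+b)}-1\Big\}.
\end{equation}
In the Lipschitz case, condition \eqref{eq:P} can therefore be dropped with one or two latent factors, at the price of logarithms in the required history. With three factors, dropping it raises the requirement from about $N^{1/2}$ to about $N^{3/4}$ periods, even if \eqref{eq:I} is kept. With one factor and $a=b=1/2$, about $N^{3/2}$ periods are needed.

The estimator that attains \eqref{eq:rate} partitions the units by $K$-means on their full histories, with a degrees-of-freedom correction and a penalty on the number of groups. It then compares treated and untreated means within groups. It uses no sample splitting and does not depend on $d$, $a$ or $b$. The pre-treatment errors may be heteroskedastic and serially dependent in unit-specific ways. Our results concern what is statistically possible: the first step is a combinatorial optimization, and we do not claim that \eqref{eq:rate} can be attained in polynomial time.

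\bigskip
\noindent{\bf Related literature.} The closest paper is DHZ, whose framework we adopt. \citet{Zhang} extends their method to dynamic selection and relaxes the dimension restriction through double cross-fitting, while maintaining an informativeness condition on the pseudo-distance. \citet{Feng} obtains inference by local principal components under higher-order smoothness and informativeness conditions. Our results do not exploit smoothness beyond Lipschitz continuity. \citet{AI} establish identification and consistency without \eqref{eq:P}, but do not study optimal rates. To our knowledge, this literature contains no matching lower bounds for the ATT, and the term $(NT_0)^{-1/(d+4)}$ has not appeared in it.

Our first step is a version of grouped fixed effects \citep{BM}. \citet{BLM} and \citet{BeyM} use groups to approximate continuous heterogeneity by clustering on moments that are assumed injective. We cluster on the whole history, so the noise has growing dimension. The analysis uses a union bound over partitions, as in \citet{GLZ}. \citet{Royer} studies the bias of $K$-means under unequal variances. \citet{LKL} use the fact that assignment problems are invariant to unit-specific noise levels, and our correction works for the same reason.

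The middle term of $\rho$ corresponds to the information threshold for clustering high-dimensional Gaussian mixtures. \citet{Banks} study detection in that problem by the second moment method, and \citet{EGV} establish the threshold for recovering the clusters. A bound on cluster recovery does not bound the error for an average effect. We therefore prove a non-asymptotic total variation bound that allows polynomially many components (Lemma~\ref{lem:mix}).

Our second step is subclassification \citep{Cochran}. Its bias is a product of two approximation errors, as for the undersmoothed estimators of \citet{NR} and \citet{McClean}. The lower bounds follow the two-prior approach that \citet{Robins} apply to observed confounders. For the first term of $\rho$ we use an oscillating perturbation, as in deconvolution \citep{Fan}. For the last we use moment matching, as in \citet{WY} and \citet{Zeng}.

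\bigskip
Section~\ref{sec:setup} states the model and the estimator. Section~\ref{sec:theory} gives the upper and lower bounds. Appendix~\ref{app} contains the proofs.

\section{Setup and Proposed Method}\label{sec:setup}

\subsection{Setup}

No unit is treated in periods $1,\dots,T_0$, and outcomes in these periods follow \eqref{eq:model}. The time effects are treated as fixed and need not be stationary. We fix one period $t>T_0$ and drop it from the notation. Thus $w_i\in\{0,1\}$ is the treatment indicator, $Y_i$ is the observed outcome, $Y_i(0)$ is the untreated potential outcome, and $\mu(\alpha)=\mu^{(0)}(\alpha,\lambda_t)$. The target is
\[
\ATT=\E[Y_i-Y_i(0)\mid w_i=1].
\]
The latent factor takes values in a set $\mathcal A$, which need not be Euclidean. We write the normalized history as
\[
X_i=T_0^{-1/2}Y_{i,1:T_0}=f_i+e_i,\qquad f_i=f(\alpha_i),\qquad e_i=T_0^{-1/2}u_{i,1:T_0}.
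\]
Fix a positive integer $d$, exponents $a,b\in(0,1]$, and positive constants $\sigma,\kappa,L$.

\begin{assumption}[Sampling and errors]\label{a1}
The vectors $(\alpha_i,X_i,w_i,Y_i(0),Y_i)$ are i.i.d., $Y_i=Y_i(0)$ whenever $w_i=0$, and $\E Y_i^4\le L$. For all $v\in\mathbb R^{T_0}$,
\[
\E[\exp\langle v,u_{i,1:T_0}\rangle\mid\alpha_i]\le\exp(\sigma^2\|v\|^2/2).
\]
\end{assumption}

This permits, for example, Gaussian errors with any conditional covariance matrix whose eigenvalues are at most $\sigma^2$.

\begin{assumption}[Latent unconfoundedness and overlap]\label{a2}
$\PP(w_i=1\mid\alpha_i,X_i)=p(\alpha_i)\in[\kappa,1-\kappa]$ and $|\mu|\le L$. The error $u_i=Y_i(0)-\mu(\alpha_i)$ satisfies $\E[e^{xu_i}\mid\alpha_i,X_i,w_i]\le e^{\sigma^2x^2/2}$ for all $x\in\mathbb R$. In particular, its conditional mean is zero.
\end{assumption}

\begin{assumption}[Dimension and smoothness]\label{a3}
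For all $\alpha,\alpha'\in\mathcal A$:
\begin{enumerate}
\item[(i)] $\PP(\delta(\alpha,\alpha_i)\le r)\ge\kappa r^d$ for $0<r\le1$;
\item[(ii)] $|\mu(\alpha)-\mu(\alpha')|\le L\{\delta(\alpha,\alpha')^a+N^{-1}\}$ and $|p(\alpha)-p(\alpha')|\le L\{\delta(\alpha,\alpha')^b+N^{-1}\}$.
\end{enumerate}
\end{assumption}

Part (ii) is the identifying restriction. It allows different values of $\alpha$ to share a trajectory, provided they also share $\mu$ and $p$. The slack $N^{-1}$ serves only to cover random time effects, and the lower bounds do not use it.

Let $\mathcal M(d,a,b)$ be the set of distributions satisfying Assumptions \ref{a1}--\ref{a3}, and write $\ell=\log N$. The constants $c,C$ depend only on $(d,a,b,\sigma,\kappa,L)$. Limits are taken as $N\to\infty$, with $T_0$ depending on $N$. Asymptotic statements under our assumptions hold along every sequence of distributions satisfying them, and so are uniform over the model.

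\begin{remark}[Relation to the model of DHZ]\label{rem:DHZ}
Suppose Assumptions 1--4 of DHZ hold and $T_0/\ell\to\infty$. Suppose also that, given the time effects, units are i.i.d.\ and $Y_i$ has bounded fourth moment. Then the conditional distribution lies in $\mathcal M(d_\alpha,1,1)$, for suitable constants, with probability tending to one, where $d_\alpha$ is the dimension of $\alpha_i$. Assumptions \ref{a1}, \ref{a2} and \ref{a3}(i) follow directly from their error, overlap, small-ball and Lipschitz conditions. For \ref{a3}(ii), note that $\delta(\alpha,\alpha')^2/\|\alpha-\alpha'\|^2$ is an average of independent bounded variables, and its mean is bounded away from zero. Hoeffding's inequality over the pairs in an $N^{-1}$-net gives $\|\alpha-\alpha'\|\le C\{\delta(\alpha,\alpha')+N^{-1}\}$ for all $\alpha,\alpha'$. Condition \eqref{eq:P} is not used.
\end{remark}

\begin{remark}[The content of condition \eqref{eq:P}]\label{rem:P}
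Under Assumption \ref{a3}(i), $f(\mathcal A)$ has a $c/2$-net $v_1,\dots,v_J$ of bounded size. Replacing $f(\alpha'')$ in \eqref{eq:P} by the nearest net point gives $\max_j|\langle v_j,f(\alpha)-f(\alpha')\rangle|\ge c\,\delta(\alpha,\alpha')/2$. So \eqref{eq:P} provides a bounded number of moments that determine the trajectory with a Lipschitz inverse. Without it, each small region of $\mathcal A$ may vary in its own directions.
\end{remark}

\subsection{Proposed method}

Let $\mathcal P_m$ be the set of partitions of $\{1,\dots,N\}$ whose groups all have at least $m\ge2$ members, and let $|\Pi|$ be the number of groups in $\Pi$. The heterogeneity left within groups and its sample counterpart are
\[
W(\Pi)=\frac1N\sum_{G\in\Pi}\frac{|G|}{|G|-1}\sum_{i\in G}\|f_i-\bar f_G\|^2,\qquad
\hat W(\Pi)=\frac1N\sum_{G\in\Pi}\frac{|G|}{|G|-1}\sum_{i\in G}\|X_i-\bar X_G\|^2,
\]
where bars denote group averages. Ordinary $K$-means omits the factor $|G|/(|G|-1)$. Its criterion then contains the term $(1-1/|G|)\|e_i\|^2$ for each $i\in G$, so the noise levels affect the comparison between partitions. With the factor included, every $\|e_i\|^2$ has the same coefficient under every partition and drops out of the comparison.

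\begin{algo}[Corrected grouping and within-group comparison]\label{alg}
The input is a minimum group size $m$. For the ATT we take $m=\lceil\ell^2\rceil$.
\begin{enumerate}
\item Choose
\[
\hat\Pi\in\arg\min_{\Pi\in\mathcal P_m}\Big\{\hat W(\Pi)+\ell\sqrt{|\Pi|/(NT_0)}\Big\}.
\]
\item Let $\hat p_i$ be the treated share of the group containing $i$, and let $\hat\mu_i$ be the mean outcome of its untreated members.
\item With $N_1=\sum_iw_i$, compute
\[
\hATT=\frac1{N_1}\sum_iw_i(Y_i-\hat\mu_i),\qquad
\hat V=\frac{N}{N_1^2}\sum_i\Big\{\frac{w_i-\hat p_i}{1-\hat p_i}(Y_i-\hat\mu_i)-w_i\hATT\Big\}^2 .
\]
\item Report $\hATT\pm z_{1-\eta/2}(\hat V/N)^{1/2}$ as a confidence interval of level $1-\eta$.
\end{enumerate}
Any ratio with a zero denominator is set to zero.
\end{algo}

The untreated residuals sum to zero in each group. Hence $\hATT$ coincides with the doubly robust formula of DHZ evaluated at $(\hat\mu_i,\hat p_i)$.

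\section{Large Sample Theory}\label{sec:theory}

\subsection{First-stage rates of convergence}

Write $\mu_i=\mu(\alpha_i)$, $p_i=p(\alpha_i)$, and
\[
\rho_m=\Big(\frac{\ell}{T_0}\Big)^{1/2}+\Big(\frac{\ell^2}{NT_0}\Big)^{1/(d+4)}+\Big(\frac mN\Big)^{1/d}.
\]

\begin{theorem}[Rates of convergence]\label{t1}
Let $\ell^2\le m\le N/\ell$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a1}, for $N$ large enough, with probability at least $1-4N^{-N}$,
\[
W(\hat\Pi)\le\min_{\Pi\in\mathcal P_m}\Big\{3W(\Pi)+4\ell\sqrt{|\Pi|/(NT_0)}\Big\}+C\ell/T_0 .
\]
\item[(ii)] Under Assumptions \ref{a1}--\ref{a3}, $W(\hat\Pi)=O_p(\rho_m^2)$, and
\[
\frac1N\sum_i(\hat\mu_i-\mu_i)^2=O_p(\rho_m^{2a}+m^{-1}),\qquad
\frac1N\sum_i(\hat p_i-p_i)^2=O_p(\rho_m^{2b}+m^{-1}).
\]
\end{enumerate}
\end{theorem}

Part (i) places no restriction on the trajectories. In part (ii), take $a=b=1$ and $m=\lceil N^{2/(d+2)}\rceil$. If $T_0\ge\ell^2N^{2/(d+2)}$, both mean squared errors are $O_p(N^{-2/(d+2)})$, the rate of \citet{Stone} for observed regressors. Up to a logarithm, this is the history requirement in Theorem 1 of DHZ. Their bound is uniform over units and uses \eqref{eq:P}, whereas ours is an average over units and does not.

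\subsection{Asymptotic normality}

Define
\[
\psi_i=\frac1{\E w_i}\Big\{\frac{w_i-p_i}{1-p_i}(Y_i-\mu_i)-w_i\ATT\Big\},\qquad V=\E\psi_i^2 .
\]
These are the efficient influence function and the efficiency bound when $\alpha_i$ is observed \citep{Hahn}.

\begin{theorem}[Upper bound and inference]\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold and let $m=\lceil\ell^2\rceil$. Then, with $\rho$ as in \eqref{eq:rate},
\[
\hATT-\ATT=O_p\big(N^{-1/2}+\ell^4\rho^{a+b}\big).
\]
If also $\sqrt N\,\ell^4\rho^{a+b}\to0$ and $V$ is bounded away from zero, then
\[
\sqrt N(\hATT-\ATT)=\frac1{\sqrt N}\sum_i\psi_i+o_p(1),\qquad
\frac{\sqrt N(\hATT-\ATT)}{\hat V^{1/2}}\overset d\longrightarrow N(0,1).
\]
\end{theorem}

The groups may be so small that $\hat\mu_i$ and $\hat p_i$ converge only logarithmically. Their sampling errors average out across groups. The remaining bias is bounded by a constant times the product of the within-group standard deviations of $\mu_i$ and $p_i$.

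\subsection{Lower bounds and the required history}

In this subsection we take $\sigma\ge1$, $\kappa$ small enough and $L$ large enough, depending only on $d$. Let $\mathcal M^*(d,a,b)$ consist of the distributions in $\mathcal M(d,a,b)$ with three further properties:
\begin{itemize}
\item $\alpha_i$ is uniform on $[0,1]^d$;
\item for $s\le T_0$, $\mu^{(0)}(\cdot,\lambda_s)$ is bounded by one and $1$-Lipschitz in the sup norm;
\item the errors are independent over time given $\alpha_i$.
\end{itemize}
The first two properties imply Assumption \ref{a3}(i). A lower bound over $\mathcal M^*$ therefore owes nothing to an irregular latent distribution or to serial dependence.

\begin{theorem}[Minimax lower bound]\label{t3}
There is $c>0$ such that, for every sequence $T_0\ge\ell^2$,
\[
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal M^*(d,a,b)}
\PP\Big(|\hat\theta-\ATT|\ge c\big(N^{-1/2}+\ell^{-6}\rho^{a+b}\big)\Big)\ge\frac13 ,
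\]
where the infimum is over all functions of $(X_i,w_i,Y_i)_{i\le N}$.
\end{theorem}

Theorems \ref{t2} and \ref{t3} establish \eqref{eq:rate} for both classes. Comparing each term of $\rho^{a+b}$ with $N^{-1/2}$ gives the following.

\begin{corollary}[Required history]\label{cor}
Let $T_0=\lceil N^\tau\rceil$ with $\tau>0$, and let $\tau^*$ be given by \eqref{eq:tau}. If $d<2(a+b)$ and $\tau>\tau^*$, the rate condition for asymptotic normality in Theorem \ref{t2} holds. If $d>2(a+b)$ or $\tau<\tau^*$, no estimator is $\sqrt N$-consistent uniformly over $\mathcal M^*(d,a,b)$.
\end{corollary}

The term $(NT_0)^{-1/(d+4)}$ determines $\tau^*$ whenever $d>2(a+b)-2$. Its lower bound uses trajectories that violate \eqref{eq:I}, so it is natural to ask whether \eqref{eq:I} would lower the threshold. In the Lipschitz case it does not.

Let $\mathcal M^{\mathrm{inj}}(d)$ consist of the distributions in $\mathcal M(d,1,1)$ such that:
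\begin{itemize}
\item $\mathcal A\subset[0,1]^d$, and $\kappa r^d\le\PP(\|\alpha-\alpha_i\|\le r)\le Lr^d$ for $\alpha\in\mathcal A$ and $0<r\le1$;
\item $p$ and all the functions $\mu^{(0)}(\cdot,\lambda_s)$ are bounded by $L$ and $L$-Lipschitz;
\item the errors are independent over time given $\alpha_i$;
\item $\delta(\alpha,\alpha')\ge\kappa\|\alpha-\alpha'\|$ on $\mathcal A$.
\end{itemize}
These are the restrictions of DHZ for fixed time effects, with only \eqref{eq:P} left out.

\begin{theorem}[Injectivity does not lower the threshold]\label{t4}
Let $d\le4$ and $T_0=\lceil N^\tau\rceil$ with $0<\tau<\max\{1/2,d/4\}$. There is $\eta>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal M^{\mathrm{inj}}(d)}\PP\big(|\hat\theta-\ATT|\ge N^{-1/2+\eta}\big)\ge\frac13 .
\]
\end{theorem}

\begin{remark}[What condition \eqref{eq:P} buys]
Consider the setting of Remark~\ref{rem:DHZ}, which includes \eqref{eq:P}. Lemmas A.1 and A.2 of DHZ, together with Lipschitz continuity, show that their sample pseudo-distance lies between two constant multiples of $\|\alpha_i-\alpha_j\|$, up to a uniform error $O_p((\ell/T_0)^{1/2}+(\ell/N)^{1/d})$. Join each unit to its $m-1$ nearest neighbors in that pseudo-distance, where $m=\lceil\ell^2\rceil$. The blocking algorithm of \citet{HSS} returns groups of size at least $m$ whose members are within four edges of one another. Hence $W=O_p(\ell/T_0+(m/N)^{2/d})$. Lemma~\ref{lem:strat} then gives efficient inference for $d\le3$ as soon as $\sqrt N\ell/T_0\to0$. So for $d=3$ and $1/2<\tau<3/4$, efficient inference is possible with \eqref{eq:P}, while uniform $\sqrt N$-consistency is impossible without it.
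\end{remark}

\begin{remark}[Scope]
The lower bounds are worst-case statements, and the least favorable functions vary with $N$. We have not determined the exact logarithmic factors, or whether $\sqrt N$-consistency is possible in the boundary cases of Corollary~\ref{cor}. If Step 1 of Algorithm~\ref{alg} is solved only to within $\Delta$ of the minimum, the proof of Theorem \ref{t1}(i) applies with $2\Delta$ added to the bound. The low-degree lower bounds for clustering in \citet{EGV} suggest that polynomial-time estimators may need longer histories. We leave this open.
\end{remark}

\appendix
\section{Proofs}\label{app}

Throughout the appendix, $T$ stands for $T_0$ and $N$ is sufficiently large.

\subsection{Supporting Lemmas}

Let $\mathcal F$ be the $\sigma$-field generated by $(\alpha_i,X_i)_{i\le N}$.

\begin{lemma}[Within-group comparison]\label{lem:strat}
Let Assumptions \ref{a1}--\ref{a3} hold and let $m\ge\ell^2$. Let $\Pi\in\mathcal P_m$ be $\mathcal F$-measurable with $W(\Pi)=O_p(r^2)$ for a deterministic sequence $r$, and put $\bar r=\min\{r,1\}$. Apply Steps 2 and 3 of Algorithm~\ref{alg} to $\Pi$. Then:
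\begin{enumerate}
\item[(i)] $N^{-1}\sum_i(\hat\mu_i-\mu_i)^2=O_p(\bar r^{2a}+m^{-1})$ and $N^{-1}\sum_i(\hat p_i-p_i)^2=O_p(\bar r^{2b}+m^{-1})$;
\item[(ii)] $\hATT-\ATT=N^{-1}\sum_i\psi_i+O_p\big(\bar r^{a+b}+N^{-1/2}(\bar r^a+\bar r^b+m^{-1/2})\big)$;
\item[(iii)] if $r\to0$, then $\hat V-V=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $G\in\Pi$, let
\[
A_G=\sum_{i\in G}(\mu_i-\bar\mu_G)^2=\frac1{|G|}\sum_{i<j\in G}(\mu_i-\mu_j)^2,\qquad
D_G=\sum_{i\in G}(p_i-\bar p_G)^2,
\]
and set $W_\mu=N^{-1}\sum_GA_G$ and $W_p=N^{-1}\sum_GD_G$. Draw a unit $I$ uniformly, and then draw $J$ uniformly from the group of $I$. Under this draw, $(\mu_I-\mu_J)^2$ has mean $2W_\mu$, and $\|f_I-f_J\|^2$ has mean at most $2W(\Pi)$. Assumption \ref{a3}(ii), Jensen's inequality and the boundedness of $\mu$ and $p$ give
\begin{equation}\label{eq:Wmu}
W_\mu=O_p(\bar r^{2a}+N^{-2}),\qquad W_p=O_p(\bar r^{2b}+N^{-2}).
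\end{equation}
Given $\mathcal F$, the pairs $(w_i,u_i)$ are independent and $w_i$ is Bernoulli$(p_i)$. Let $\mathcal E$ be the event that the treated share $\hat p_G$ is at most $1-\kappa/2$ in every group. By Hoeffding's inequality, $\PP(\mathcal E^c)\le Ne^{-\kappa^2m/2}\to0$.

\emph{(i)} We have $\E[\sum_i(\hat p_i-p_i)^2\mid\mathcal F]\le NW_p+|\Pi|/4$, and $|\Pi|\le N/m$. For $i\in G$, the error $\hat\mu_i-\mu_i$ is the sum of $\bar\mu_G-\mu_i$, the average of $\mu_j-\bar\mu_G$ over untreated $j\in G$, and the average of $u_j$ over the same units. On $\mathcal E$ there are at least $\kappa|G|/2$ such units. So the expectation of $\sum_{i\in G}(\hat\mu_i-\mu_i)^2$ given $\mathcal F$ and the treatments is at most $C(A_G+1)$. Summing over groups and using \eqref{eq:Wmu} proves (i).

\emph{(ii)} Let $o_i=p_i/(1-p_i)$ and $\hat o_i=\hat p_i/(1-\hat p_i)$, and note that $(w_i-p_i)/(1-p_i)=w_i-(1-w_i)o_i$. On $\mathcal E$, we have $N_1\hATT=\sum_i\{w_i-(1-w_i)\hat o_i\}Y_i$. It follows that, on $\mathcal E$,
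\begin{equation}\label{eq:dec}
N_1(\hATT-\ATT)=\E[w_1]\sum_i\psi_i+R_1-R_2,
\end{equation}
where, with $\phi(x)=1/\max\{1-x,\kappa/2\}$,
\[
R_1=\sum_G\phi(\hat p_G)S_G,\qquad S_G=\sum_{i\in G}w_i(\mu_i-\bar\mu_G),\qquad R_2=\sum_i(1-w_i)(\hat o_i-o_i)u_i .
\]
On $\mathcal E$, given $\mathcal F$ and the treatments, $R_2$ has mean zero and variance at most $C\sum_i(\hat p_i-p_i)^2$. By (i), $R_2=O_p(\sqrt N(\bar r^b+m^{-1/2}))$.

To bound $R_1$, write $S_G=|G|^{-1}\sum_{i<j\in G}(w_i-w_j)(\mu_i-\mu_j)$. The difference $w_i-w_j$ is nonzero only when $w_i+w_j=1$, and $p_i(1-p_j)-p_j(1-p_i)=p_i-p_j$. Therefore
\[
\E[(w_i-w_j)\phi(\hat p_G)\mid\mathcal F]=(p_i-p_j)\,\E\Big[\phi\Big(\frac{1+\sum_{k\in G\setminus\{i,j\}}w_k}{|G|}\Big)\Bigm|\mathcal F\Big].
\]
Since $0<\phi\le2/\kappa$, the Cauchy--Schwarz inequality gives $|\E[\phi(\hat p_G)S_G\mid\mathcal F]|\le(2/\kappa)\sqrt{A_GD_G}$. Also, $\E[S_G^2\mid\mathcal F]\le A_G/4+A_GD_G$. The groups are conditionally independent, so
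\[
\E[R_1^2\mid\mathcal F]\le C\Big(\sum_G\sqrt{A_GD_G}\Big)^2+C\sum_G(A_G+A_GD_G)\le C(N^2W_\mu W_p+NW_\mu).
\]
By \eqref{eq:Wmu}, $R_1/N=O_p(\bar r^{a+b}+N^{-1/2}\bar r^a+N^{-1})$.

By Assumptions \ref{a1} and \ref{a2}, the $\psi_i$ are i.i.d.\ with mean zero and bounded fourth moment. Moreover $N_1/N=\E w_1+O_p(N^{-1/2})$ and $\E w_1\ge\kappa$. Dividing \eqref{eq:dec} by $N_1$ and using $N^{-1}\le(Nm)^{-1/2}$ proves (ii).

\emph{(iii)} On $\mathcal E$, the expression in braces in $\hat V$ differs from $\E[w_1]\psi_i$ by
\[
\{w_i-(1-w_i)\hat o_i\}(\mu_i-\hat\mu_i)-(1-w_i)(\hat o_i-o_i)u_i-w_i(\hATT-\ATT).
\]
Each of the three terms has sample mean square $o_p(1)$, by (i), (ii) and the bound $\sigma^2$ on the conditional variance of $u_i$. Since $N^{-1}\sum_i\psi_i^2-V=o_p(1)$, the claim follows.
\end{proof}

The next two lemmas concern binary histories. Let $Q$ be the uniform distribution on $\{\pm1\}^T$, and fix $0<\ve\le1/2$. For $\xi\in\{\pm1\}^T$, define
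\[
g_\xi(x)=\frac12\prod_{s=1}^T(1+\ve\xi_sx_s)+\frac12\prod_{s=1}^T(1-\ve\xi_sx_s),\qquad Z(\xi,\xi')=\E_Q[g_\xi g_{\xi'}].
\]
Thus $g_\xi$ is the $Q$-density of a vector whose coordinates, given a fair sign $z$, are independent with means $\ve z\xi_s$.

\begin{lemma}\label{lem:mom}
Let $M$ be a positive integer with $MT\ve^4\le1/8$. If $\xi\sim Q$ and $\xi'$ is fixed, then $\E Z(\xi,\xi')=1$ and
\[
\E Z(\xi,\xi')^j\le1+64j(j-1)T^2\ve^8,\qquad j=0,\dots,M .
\]
\end{lemma}

\begin{proof}
Define $\theta$ by $\tanh\theta=\ve^2$, so that $\theta\le2\ve^2$, and let $S=\langle\xi,\xi'\rangle$. Then
\[
Z=\frac12\prod_s(1+\ve^2\xi_s\xi_s')+\frac12\prod_s(1-\ve^2\xi_s\xi_s')=\frac{\cosh(\theta S)}{(\cosh\theta)^T}.
\]
The first expression shows that $\E Z=1$, which settles $j\le1$. For $j\ge2$, put $v=j\theta^2T\le1/2$. For an independent standard normal $U$,
\[
\E e^{j\theta^2S^2/2}=\E e^{\sqrt j\,\theta US}\le\E e^{vU^2/2}=(1-v)^{-1/2}.
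\]
Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we obtain
\[
\log\E Z^j\le-\tfrac12\log(1-v)-\tfrac12v+\tfrac1{12}jT\theta^4\le v^2 .
\]
Hence $\E Z^j\le1+2v^2\le1+32j^2T^2\ve^8$, and $j^2\le2j(j-1)$.
\end{proof}

\begin{lemma}[An undetectable mixture]\label{lem:mix}
Draw $\xi_1,\dots,\xi_K$ independently from $Q$. For $i\le N'\le N$, draw independent uniform labels $k_i\in\{1,\dots,K\}$, and then independent vectors $x_i$ with densities $g_{\xi_{k_i}}$. Let $M\ge6N/K$ be an integer with $\gamma:=MT\ve^4\le1/8$. Then the total variation distance between the marginal distribution of $(x_1,\dots,x_{N'})$ and $Q^{N'}$ is at most $C(\gamma+K2^{-M})^{1/2}$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $\boldsymbol\xi=(\xi_1,\dots,\xi_K)$. For a single vector $\xi'\sim Q$, define
\[
\bar Z_{\boldsymbol\xi}(\xi')=\frac1K\sum_kZ(\xi_k,\xi'),\qquad H(\boldsymbol\xi)=\E_{\xi'}\big[\bar Z_{\boldsymbol\xi}(\xi')^M\big].
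\]
By Jensen's inequality, $H\ge1$.

Let $(j_1,\dots,j_K)$ be the cell counts of $M$ independent uniform labels. For every set $U$ of labels, the multinomial factorial moments satisfy $\E\prod_{k\in U}j_k(j_k-1)\le(M/K)^{2|U|}$. Expanding the $M$th power and applying Lemma~\ref{lem:mom} to the independent vectors $\xi_k$ gives
\[
\E H\le\E\prod_k\{1+64j_k(j_k-1)T^2\ve^8\}\le\Big(1+\frac{64\gamma^2}{K^2}\Big)^K\le1+\frac{128\gamma^2}K .
\]
Let $E_1$ be the event $H(\boldsymbol\xi)\le1+\gamma/K$. Markov's inequality for $H-1\ge0$ shows that $\PP(E_1^c)\le128\gamma$. Let $E_2$ be the event that no label occurs more than $M$ times among $k_1,\dots,k_{N'}$. Since $M$ is at least six times the expected count, Chernoff's bound gives $\PP(E_2^c)\le K2^{-M}$. Put $\eta=\PP(E_1^c\cup E_2^c)$.

The density of the sample relative to $Q^{N'}$ is $\Lambda=\E_{\boldsymbol\xi,k}\prod_ig_{\xi_{k_i}}(x_i)$. Let $\tilde\Lambda$ be the same expectation restricted to $E_1\cap E_2$. Then $\tilde\Lambda\le\Lambda$ and $\E_Q\tilde\Lambda=1-\eta$. Write $\E_Q\tilde\Lambda^2$ using an independent copy $(\boldsymbol\xi',k')$. The integrand is nonnegative, so we obtain an upper bound by keeping only the restriction $E_1$ on $\boldsymbol\xi$ and the restriction $E_2$ on $k'$:
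\[
\E_Q\tilde\Lambda^2\le\E\Big[1_{E_1}(\boldsymbol\xi)\,1_{E_2}(k')\prod_iZ(\xi_{k_i},\xi'_{k_i'})\Big].
\]
The labels $k$ and the vectors $\boldsymbol\xi'$ are now unrestricted. Integrating over $k$ turns the product into $\prod_{l=1}^K\bar Z_{\boldsymbol\xi}(\xi_l')^{n_l}$, where $n_l=\#\{i:k_i'=l\}\le M$. Integrating next over the independent vectors $\xi_l'$ gives $K$ factors, each at most $H(\boldsymbol\xi)^{n_l/M}\le H(\boldsymbol\xi)$. Therefore
\[
\E_Q\tilde\Lambda^2\le(1+\gamma/K)^K\le e^\gamma .
\]
We conclude that $\E_Q|\Lambda-1|\le\eta+\{\E_Q(\tilde\Lambda-1)^2\}^{1/2}\le\eta+(e^\gamma-1+2\eta)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\emph{(i)} Condition on $\alpha_1,\dots,\alpha_N$. For $\Pi\in\mathcal P_m$, let $B$ be the $N\times N$ matrix with $B_{ij}=1/(|G|-1)$ if $i\ne j$ lie in the same group $G$, and $B_{ij}=0$ otherwise. Its eigenvalues are $1$ and the numbers $-1/(|G|-1)$. Hence
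\[
\|B\|_{\mathrm{op}}=1,\qquad 0\preceq I-B\preceq2I,\qquad\|B\|_F^2=\sum_G\frac{|G|}{|G|-1}\le2|\Pi|.
\]
Let $F$ and $X$ be the matrices with rows $f_i'$ and $X_i'$. Then $NW(\Pi)=\operatorname{tr}F'(I-B)F$ and $N\hat W(\Pi)=\operatorname{tr}X'(I-B)X$. Consequently,
\begin{equation}\label{eq:crit}
\hat W(\Pi)-\frac1N\sum_i\|e_i\|^2-W(\Pi)
=\frac2N\sum_i\big\langle e_i,[(I-B)F]_i\big\rangle-\frac1N\sum_{i\ne j}B_{ij}\langle e_i,e_j\rangle .
\end{equation}

The $e_i$ are independent sub-Gaussian vectors with variance proxy $\sigma^2/T$, and $\|(I-B)F\|_F^2\le2NW(\Pi)$. Set $x=2N\ell$. With probability at least $1-2e^{-x}$, the first term on the right of \eqref{eq:crit} is bounded in absolute value by
\[
2\sqrt{8\sigma^2W(\Pi)\ell/T}\le W(\Pi)/2+16\sigma^2\ell/T .
\]
By Lemma~\ref{lem:chaos}, with probability at least $1-2e^{-x}$, the second is bounded in absolute value by $C\sigma^2\{\sqrt{|\Pi|\ell/(NT)}+\ell/T\}$.

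There are at most $N^N$ partitions, so both bounds hold for all of them with probability at least $1-4N^{-N}$. Write $\operatorname{pen}(\Pi)=\ell\sqrt{|\Pi|/(NT)}$. For $N$ large, $C\sigma^2\sqrt\ell\le\ell$, and \eqref{eq:crit} is then at most $W(\Pi)/2+\operatorname{pen}(\Pi)+C\ell/T$ in absolute value. Let $\bar e=N^{-1}\sum_i\|e_i\|^2$, which does not depend on the partition. For every $\Pi\in\mathcal P_m$,
\begin{align*}
\tfrac12W(\hat\Pi)-C\ell/T&\le\hat W(\hat\Pi)+\operatorname{pen}(\hat\Pi)-\bar e\\
&\le\hat W(\Pi)+\operatorname{pen}(\Pi)-\bar e\le\tfrac32W(\Pi)+2\operatorname{pen}(\Pi)+C\ell/T .
\end{align*}
This proves (i).

\emph{(ii)} Let $r=\max\{(\ell^2/(NT))^{1/(d+4)},(2m/(\kappa N))^{1/d}\}$, which is at most one for $N$ large. Take a maximal set of points in $\mathcal A$ whose pairwise $\delta$-distances exceed $2r$. The balls of radius $r$ around these points are disjoint, so by Assumption \ref{a3}(i) there are at most $r^{-d}/\kappa\le N$ of them. Assign each unit to the nearest point.

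Each resulting cell has diameter at most $4r$. It also contains a ball of radius $r$, so its expected number of units is at least $2m$. By Chernoff's bound, all cells contain at least $m$ units with probability at least $1-Ne^{-m/4}$. On that event they form a partition $\Pi\in\mathcal P_m$ with
\[
W(\Pi)=\frac1N\sum_G\frac1{|G|-1}\sum_{i<j\in G}\|f_i-f_j\|^2\le8r^2,\qquad
\operatorname{pen}(\Pi)\le\frac{\ell}{\sqrt{\kappa r^dNT}}\le\frac{r^2}{\sqrt\kappa}.
\]
Part (i) gives $W(\hat\Pi)=O_p(\rho_m^2)$. The remaining claims follow from Lemma~\ref{lem:strat}(i). \qed

\subsection{Proof of Theorem \ref{t2}}

For $m=\lceil\ell^2\rceil$ we have $\rho_m\le C\ell^2\rho$, and so $\rho_m^{a+b}\le C\ell^4\rho^{a+b}$. The partition $\hat\Pi$ is $\mathcal F$-measurable. By Theorem~\ref{t1}(ii), Lemma~\ref{lem:strat} applies with $r=\rho_m$, and its part (ii) gives the rate.

If $\sqrt N\ell^4\rho^{a+b}\to0$, then $\rho_m\to0$ and the remainder in Lemma~\ref{lem:strat}(ii) is $o_p(N^{-1/2})$. Lyapunov's central limit theorem applies to the $\psi_i$, and Lemma~\ref{lem:strat}(iii) allows $V$ to be replaced by $\hat V$. \qed

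\subsection{Proof of Theorem \ref{t3}}

\paragraph{Reduction to testing.} Consider two priors over distributions. Suppose that, with probability tending to one, each prior draws a member of the class, with $\ATT\ge\Delta$ under the first and $\ATT\le-\Delta$ under the second. Suppose also that the two marginal distributions of the data are within $1/4$ in total variation. For any estimator, the probabilities of $\{\hat\theta\le0\}$ under the first prior and of $\{\hat\theta>0\}$ under the second sum to at least $3/4$. Hence the supremum of $\PP(|\hat\theta-\ATT|\ge\Delta)$ over the class is at least $3/8-o(1)$.

It suffices to construct such priors with $\Delta$ a constant multiple of the largest of
\[
N^{-1/2},\qquad\ell^{-6}(NT)^{-(a+b)/(d+4)},\qquad\ell^{-6}T^{-(a+b)/2},\qquad\ell^{-6}N^{-(a+b)/d}.
\]
By passing to subsequences, we may assume that the same term is the largest for all $N$.

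In all constructions, $X_i$, $w_i$ and $Y_i(0)\in\{\pm1\}$ are independent given $\alpha_i$, and $Y_i=(1-w_i)Y_i(0)$. Then $\ATT=-\E[p_i\mu_i]/\E p_i$. Pre-treatment outcomes are conditionally independent over time, and are either $\pm1$-valued or normal with unit variance. The error conditions therefore hold with $\sigma=1$. For the term $N^{-1/2}$, take $f=0$, $p=1/2$ and $\mu=\pm cN^{-1/2}$ with $c$ small, and apply Pinsker's inequality.

\paragraph{The post-treatment period.} For the other terms, we choose $\ve\in(0,1/2]$ and functions $h:\mathcal A\to[-1,1]$ and $\zeta:\mathcal A\to\{\pm1\}$, and set
\begin{equation}\label{eq:design}
p=\frac12+\frac{\ve^bh}4\in\Big[\frac14,\frac34\Big],\qquad\mu=\frac{\ve^a\zeta h}{2-\ve^bh}\in[-1,1].
\end{equation}
Given $\alpha_i$, the observation $O_i=(w_i,Y_i)$ takes the values $(1,0)$, $(0,1)$ and $(0,-1)$ with probabilities
\begin{equation}\label{eq:chan}
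\frac12+\frac{\ve^bh}4,\qquad\frac14-\frac{\ve^bh}8+\frac{\ve^a\zeta h}8,\qquad\frac14-\frac{\ve^bh}8-\frac{\ve^a\zeta h}8 .
\end{equation}
These are affine in $(h,\zeta h)$. Let $q_0=(1/2,1/4,1/4)$ be their value at $h=0$. A direct calculation gives
\begin{equation}\label{eq:gap}
p\mu=\frac{\ve^a\zeta h}4+\frac{\ve^{a+b}\zeta h^2}{2(2-\ve^bh)} .
\end{equation}
In particular,
\begin{equation}\label{eq:gap2}
\text{if $\zeta$ is constant and $\E h(\alpha_i)=0$, then}\quad-\zeta\,\ATT\ge\ve^{a+b}\,\E[h(\alpha_i)^2]/3 .
\end{equation}
Assumption \ref{a3}(ii) holds provided that
\begin{equation}\label{eq:lip}
h\text{ and }\zeta h\text{ are }(C_d/\ve)\text{-Lipschitz with respect to }\delta,
\end{equation}
where $C_d$ depends only on $d$. Indeed, the increments of $\mu$ and $p$ are then bounded by multiples of $\ve^a\min\{1,\delta/\ve\}\le\delta^a$ and $\ve^b\min\{1,\delta/\ve\}\le\delta^b$.

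The \emph{tent function} of a cube is the sup-norm distance to the complement of the cube, divided by half the side length. Its value at a uniform point of the cube has a distribution on $[0,1]$ that depends only on $d$. We will also use the following bound. If $\xi,\xi'\in\{\pm1\}^T$ satisfy $|\langle\xi,\xi'\rangle|\le T/2$ and $\beta,\beta'\ge0$, then
\begin{equation}\label{eq:sep}
T^{-1}\|\beta\xi\pm\beta'\xi'\|^2\ge\beta^2+\beta'^2-\beta\beta'\ge(\beta+\beta')^2/4 .
\end{equation}
Two independent draws from $Q$ fail the condition $|\langle\xi,\xi'\rangle|\le T/2$ with probability at most $2e^{-T/8}$. Since $T\ge\ell^2$, polynomially many draws satisfy it pairwise with probability tending to one.

\paragraph{The term $(NT)^{-1/(d+4)}$.} In this case $(NT)^{-1/(d+4)}\ge N^{-1/d}$, that is, $T\le N^{4/d}$. Put
\[
n=4\big\lceil\ell(NT)^{1/(d+4)}\big\rceil,\qquad\ve=\frac1{2n},\qquad K=\frac{n^d}4\le C\ell^dN .
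\]
Divide $[0,1]^d$ into $n^d$ equal cubes, indexed by $(y,z,k)\in\{\pm1\}^2\times\{1,\dots,K\}$. Draw $2K$ independent vectors $\xi_{y,k}\sim Q$. On the cube $(y,z,k)$, with tent function $\beta$, set
\[
\mu^{(0)}(\alpha,\lambda_s)=\ve\beta(\alpha)\,z\,\xi_{y,k,s}\quad(s\le T),\qquad h(\alpha)=y\beta(\alpha).
\]
The pre-treatment outcomes are $\pm1$-valued with these means. The two priors take $\zeta\equiv1$ and $\zeta\equiv-1$.

The pre-treatment means are $1$-Lipschitz, because $\ve\beta$ is the distance to the boundary of the cube. If two points have the same $(y,k)$, then $\delta\ge\ve|\beta-\beta'|=\ve|h-h'|$. For all other pairs, \eqref{eq:sep} gives $\delta\ge\ve(\beta+\beta')/2\ge\ve|h-h'|/2$ with prior probability tending to one. So \eqref{eq:lip} holds and the distribution lies in $\mathcal M^*(d,a,b)$. By \eqref{eq:gap2}, we may take $\Delta=c\ve^{a+b}\ge c'\ell^{-2}(NT)^{-(a+b)/(d+4)}$.

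It remains to compare the distributions of the data. The variables $y_i,z_i,k_i,\beta_i$ associated with $\alpha_i$ are independent. We can generate the history of unit $i$ in two steps. First draw $x_i\in\{\pm1\}^T$ with independent coordinates and mean $\ve z_i\xi_{y_i,k_i}$. Then multiply each coordinate by an independent sign with mean $\beta_i$.

Condition on $(y_i,\beta_i,O_i)_{i\le N}$. These variables are independent of the $z_i$, the $k_i$ and the $\xi_{y,k}$. The two samples $\{x_i:y_i=1\}$ and $\{x_i:y_i=-1\}$ are therefore independent, and each has the distribution in Lemma~\ref{lem:mix}. Take $M=\lceil6N/K+\ell^2\rceil$. We have
\[
\frac NKT\ve^4\le C\ell^{-(d+4)},\qquad T\ve^4\le\ell^{-4}(T^d/N^4)^{1/(d+4)}\le\ell^{-4},
\]
so $\gamma\to0$. Also $K2^{-M}\to0$. Hence the conditional distribution of $(x_i)_{i\le N}$ is within $o(1)$ of $Q^N$, uniformly in the conditioning variables. Multiplication by independent signs preserves $Q^N$.

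By \eqref{eq:chan} and $\E h=0$, the $O_i$ are marginally i.i.d.\ with distribution $q_0$. Under both priors, the data are thus within $o(1)$ of $Q^N\otimes q_0^N$ in total variation.

\paragraph{The term $T^{-1/2}$.} Let the pre-treatment means cycle through the $d$ coordinates of $\alpha$, and let the errors be standard normal. Then $\delta(\alpha,\alpha')\ge\|\alpha-\alpha'\|/\sqrt{2d}$. Put
\[
q=\lceil2\ell\rceil,\qquad\ve=\frac1{4q+\sqrt{qT}},\qquad R=\Big\lfloor\frac3{4\ve}\Big\rfloor .
\]
Let $h_0(x)=\sin(\pi x/\ve)1\{0\le x\le R\ve\}$, and let $h$ be the following function of the first coordinate of $\alpha$:
\[
h(x)=2^{-q}\sum_{j=0}^q(-1)^j\binom qjh_0(x-j\ve).
\]
This function is supported in $[0,1]$, bounded by one and $(\pi/\ve)$-Lipschitz, and it integrates to zero. It equals $\sin(\pi x/\ve)$ on $[q\ve,R\ve]$, so $\int h^2\ge1/8$. Take $\zeta\equiv\pm1$. Then \eqref{eq:lip} holds. Since $T\ge\ell^2$, \eqref{eq:gap2} gives $\Delta\ge c(\ell T)^{-(a+b)/2}$.

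Let $\bar Y_i$ be the mean outcome over the $T'\le T$ periods that measure the first coordinate. The deviations from this mean and the outcomes in the other pre-treatment periods are independent of $(\bar Y_i,O_i)$, and their distribution does not involve $\zeta$. Let $\varphi$ be the $N(0,1/T')$ density. By \eqref{eq:chan}, the total variation distance between the two distributions of $(\bar Y_i,O_i)$ is at most
\[
\|h*\varphi\|_1\le2^{-q}\ve^q\|h_0\|_1\|\varphi^{(q)}\|_1\le2^{-q}\ve^q(qT)^{q/2}\le2^{-q}.
\]
The first inequality moves the $q$th difference onto $\varphi$. The second uses the fact that the $q$th Hermite polynomial has second moment $q!$ under the standard normal distribution. Since $N2^{-q}\to0$, the two distributions of the sample are within $o(1)$ of each other.

\paragraph{The term $N^{-1/d}$.} Put $J=\lceil\ell\rceil$ and $\omega_j=\binom{2J}{J+j}/\binom{2J}J\le1$. The $2J$th difference annihilates polynomials of degree less than $2J$. Hence, for every polynomial $P$ of degree less than $J$,
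\begin{equation}\label{eq:diff}
2\sum_{j=1}^J(-1)^{j-1}\omega_jP(j^2)=P(0).
\end{equation}
Let $\pi_j\propto\omega_j/j^2$ be a probability distribution on $\{1,\dots,J\}$, and let $\nu_j=j^2/J^2$. Applying \eqref{eq:diff} with $P=1$, and then with $P(x)=x^{u-1}(1-x/J^2)^{v-u}$, gives
\begin{equation}\label{eq:match}
\sum_j\pi_j(-1)^{j-1}\nu_j\ge\frac1{4J^2},\qquad
\sum_j\pi_j(-1)^{j-1}\nu_j^u(1-\nu_j)^{v-u}=0\quad(2\le u\le v\le J).
\end{equation}

Let $n=\lceil N^{1/d}\rceil$ and $\ve=J^{-2/d}/(2n)$. Divide $[0,1]^d$ into $K=n^d$ equal cubes, and fix vectors $\xi_1,\dots,\xi_K\in\{\pm1\}^T$ whose pairwise inner products are at most $T/2$ in absolute value. Independently for each cube $k$, draw $j_k\sim\pi$ and a fair sign $y_k$. Call the concentric subcube with volume fraction $\nu_{j_k}$ \emph{active}, and let $\beta$ be its tent function. On cube $k$, set
\[
\mu^{(0)}(\alpha,\lambda_s)=\ve\beta(\alpha)\xi_{k,s},\qquad h(\alpha)=y_k\beta(\alpha),\qquad\zeta=\pm(-1)^{j_k-1},
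\]
with $\pm1$-valued pre-treatment outcomes. The overall sign of $\zeta$ distinguishes the two priors. The pre-treatment means are $1$-Lipschitz by the choice of $\ve$, and \eqref{eq:lip} follows from \eqref{eq:sep}.

The quantity $\int p\mu\,d\alpha$ is an average of $K\ge N$ independent terms, each bounded by $\ve^a$. By \eqref{eq:gap} and the first part of \eqref{eq:match}, its prior mean has the sign that labels the prior, and has absolute value at least
\[
c\ve^{a+b}/J^2\ge c'\ell^{-6}N^{-(a+b)/d}.
\]
In the present case this is at least $c'N^{-1/2}$, while the prior standard deviation is at most $\ve^aN^{-1/2}=o(N^{-1/2})$. Since $\E p_i\in[1/4,3/4]$, we may take $\Delta=c\ell^{-6}N^{-(a+b)/d}$.

Now reveal each unit's cube and its value $\beta_i$. Given these, the histories carry no further information about the prior. The cube memberships are independent of the prior draws, and given them the data from different cubes are independent. The probability that some cube holds more than $J$ units is at most $K/(J+1)!\to0$.

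Consider a cube with $v\le J$ units. Given $j_k=j$, a specified set of $u$ of them is the active set with probability $\nu_j^u(1-\nu_j)^{v-u}$. Given the active set, and after averaging over $y_k$, the distribution of the pairs $(\beta_i,O_i)$ depends on $j$ and on the prior only through $\zeta$. Call it $\Gamma^\zeta$. For $u\le1$ we have $\Gamma^+=\Gamma^-$, because \eqref{eq:chan} is affine and $y_k$ is symmetric. For $u\ge2$, the contributions of this active set under the two priors differ by
\[
(\Gamma^+-\Gamma^-)\sum_j\pi_j(-1)^{j-1}\nu_j^u(1-\nu_j)^{v-u},
\]
which is zero by \eqref{eq:match}. The two distributions of the data therefore agree outside an event of probability $o(1)$. \qed

\subsection{Proof of Theorem \ref{t4}}

Let $a=b=1$. The construction for the term $T^{-1/2}$ lies in $\mathcal M^{\mathrm{inj}}(d)$ and gives $\Delta\ge c/(\ell T)$. This settles the case $\tau<1/2$, so assume $\tau<d/4$. Put
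\[
n=\big\lceil\ell(N^2T)^{1/(d+8)}\big\rceil,\qquad\ve=\frac1{2n},\qquad K=n^d,\qquad T'=\lfloor T/2\rfloor .
\]
Since $\tau<d/4$, the ratio $N/n^4$ grows at least as a positive power of $N$. Since $d\le4$, so does $N/K$.

\paragraph{Construction.} Let $c_1,\dots,c_K$ be the centers of the grid cubes of side $1/n$, and let $\mathbf e$ be the first coordinate vector. Set
\[
\alpha=c_k+v+\frac{z}{4n}\mathbf e,
\]
where $k$, $v$ and $z$ are independent and uniform on $\{1,\dots,K\}$, $[-\frac1{8n},\frac1{8n}]^d$ and $\{\pm1\}$. The support consists of $2K$ small cubes at mutual distance at least $1/(4n)$. The density on the support is the constant $4^d/2$, and each grid cube has mass $1/K$. The two-sided small-ball condition therefore holds with constants depending only on $d$.

In the first $T-T'$ periods, the means cycle through the coordinates of $c_k+v$, and the errors are standard normal. In the remaining periods, indexed by $s=1,\dots,T'$, the outcomes are $\pm1$-valued with means $\ve z\xi_{k,s}$. In \eqref{eq:design}, take $h=z\xi_{k,0}$ and $\zeta\equiv\pm1$. Under both priors, all the $\xi_{k,s}$ are independent fair signs.

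The functions $\alpha-(c_k+v)$, $\ve z\xi_{k,s}$ and $\ve h$ are constant on each small cube and bounded by $\ve$. They are therefore Lipschitz with an absolute constant, and so are $p$ and all the outcome means. For injectivity, the first block of periods gives $\delta\ge c\|(c_k+v)-(c_{k'}+v')\|$. If $k\ne k'$, this is at least $c'/n$. If $k=k'$ and $z\ne z'$, the second block gives $\delta\ge c'/n$. Since $\alpha-\alpha'$ differs from $(c_k+v)-(c_{k'}+v')$ by at most $1\{z\ne z'\}/(2n)$ in norm, we obtain $\delta\ge c''\|\alpha-\alpha'\|$ in every case. All these distributions thus lie in $\mathcal M^{\mathrm{inj}}(d)$. By \eqref{eq:gap2}, we may take $\Delta=\ve^2/3$, which exceeds $N^{-1/2+\eta}$ for some $\eta>0$.

\paragraph{Total variation.} Reveal $(k_i,v_i)$ for all units. The first block of periods then carries no information, and different grid cubes are independent. With probability tending to one, each grid cube holds at most $M=\lceil6N/K\rceil$ units. Moreover,
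\[
MT\ve^4\le C\,\frac{N^2T}{n^{d+8}}\cdot\frac{n^4}N\to0 .
\]

Fix a grid cube with $j\le M$ units and signs $z_1,\dots,z_j$. Define a \emph{column} to be a vector in $\{\pm1\}^j$ obtained by drawing a new fair sign $\xi$, and then independent entries with means $\ve z_i\xi$. The second block consists of $T'$ columns, which are i.i.d.\ given the $z_i$.

Because $a=b=1$, the probabilities \eqref{eq:chan} are affine in $\ve h$, and they remain nonnegative when $\ve h$ is replaced by $\pm1$. The $O_i$ can therefore be generated by passing the entries of one further column through a Markov kernel. The kernel depends on $\zeta$, but in both cases it maps a fair sign to $q_0$.

Let $P_r$ be the joint distribution of $r$ columns, let $U$ be uniform on $\{\pm1\}^j$, and put $D_r=\mathrm{KL}(P_r\,\|\,U^r)$. Then
\[
\mathrm{KL}(P_{r+1}\,\|\,P_r\otimes U)=D_{r+1}-D_r,
\]
and this equals $j\log2$ minus the conditional entropy of column $r+1$ given the first $r$. The columns are exchangeable and conditioning reduces entropy, so these increments are nonnegative and nondecreasing in $r$. Hence $D_{T'+1}-D_{T'}\le D_{2T'}/T'$.

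The $\chi^2$-divergence of $P_{2T'}$ from $U^{2T'}$ is $\E Z(\xi,\xi')^j-1$, for independent uniform vectors $\xi,\xi'$ of length $2T'\le T$. It bounds $D_{2T'}$ from above. Lemma~\ref{lem:mom} now gives
\[
\mathrm{KL}(P_{T'+1}\,\|\,P_{T'}\otimes U)\le CM^2T\ve^8 .
\]
The sum over grid cubes is at most $CKM^2T\ve^8\le CN^2Tn^{-(d+8)}\to0$. By the data processing and Pinsker inequalities, the data under either prior are within $o(1)$ of the distribution in which the $O_i$ are i.i.d.\ $q_0$ and independent of the histories. That distribution is the same for both priors, and the reduction to testing completes the proof. \qed

\subsection{A Concentration Inequality}

The following is a vector form of the off-diagonal Hanson--Wright inequality. The proof is the decoupling argument of \citet{RV}. We include it because the coordinates within a vector may be dependent.

\begin{lemma}\label{lem:chaos}
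Let $e_1,\dots,e_N\in\mathbb R^T$ be independent, with $\E e^{\langle v,e_i\rangle}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$. Let $B$ be an $N\times N$ matrix with zero diagonal. There is an absolute constant $C$ such that, for every $x>0$,
\[
\PP\Big(\Big|\sum_{i\ne j}B_{ij}\langle e_i,e_j\rangle\Big|>C\varsigma^2\big(\|B\|_F\sqrt{Tx}+\|B\|_{\mathrm{op}}\,x\big)\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Call the sum $S$. For a uniformly random subset $I$ of $\{1,\dots,N\}$, we have $S=4\E_IS_I$, where $S_I=\sum_{i\in I,j\notin I}B_{ij}\langle e_i,e_j\rangle$. By Jensen's inequality, $\E e^{\theta S}\le\max_I\E e^{4\theta S_I}$.

For fixed $I$, write $S_I=z'A\tilde z$. Here $z$ and $\tilde z$ stack the vectors indexed by $I$ and $I^c$, and $A$ is the Kronecker product of $B_{I,I^c}$ with the $T\times T$ identity matrix. The vectors $z$ and $\tilde z$ are independent and sub-Gaussian with variance proxy $\varsigma^2$. For an independent standard normal vector $g$,
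\[
\E e^{4\theta z'A\tilde z}\le\E e^{8\theta^2\varsigma^2\|A\tilde z\|^2}=\E e^{4\theta\varsigma g'A\tilde z}\le\E e^{8\theta^2\varsigma^4\|A'g\|^2}\le e^{16\theta^2\varsigma^4T\|B\|_F^2}.
\]
The last step holds for $|\theta|\le1/(6\varsigma^2\|B\|_{\mathrm{op}})$, because $(1-2y)^{-1/2}\le e^{2y}$ for $0\le y\le1/4$. Chernoff's bound gives the result.
\end{proof}

\end{document}
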